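\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\NF}{\mathcal{N}_F}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\nF}[1]{\|#1\|_F}

\title{A Short Convergence Proof for the Inexact-Feasible\\
Quantum Interior Point Method for Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for the
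inexact-feasible quantum interior point method of Augustino, Nannicini, Terlaky
and Zuluaga. The proof covers every scaling in the Monteiro--Zhang family and
the whole original range of parameters. The similarity invariance of $\tr(M^2)$
removes the scaling matrix at the outset. A single estimate then gives
solvability of the Newton system, positive definiteness of the next iterate, and
proximity to the central path. The published statement needs two corrections,
which we make and justify by counterexamples. We also derive the published
running time from the theorem and general-purpose quantum subroutines.
\end{abstract}

\section{Introduction}
We study the inexact-feasible quantum interior point method (IF-QIPM) for
semidefinite optimization (SDO) due to Augustino, Nannicini, Terlaky and Zuluaga
\cite{ANTZ}. Write $\Sn$ for the real symmetric matrices of order $n$, and
$U\bullet V=\tr(UV)$. Given $b\in\R^m$, $C\in\Sn$ and linearly independent
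$A^{(1)},\dots,A^{(m)}\in\Sn$, the method solves the pair
\begin{gather*}
\inf\big\{C\bullet X:\ A^{(i)}\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\big\},\\
\sup\Big\{b^\top y:\ \sum_{i=1}^m y_iA^{(i)}+S=C,\ S\succeq0\Big\}.
\end{gather*}
A feasible triple $(X,y,S)$ is \emph{$\epsilon$-optimal} if
$X\bullet S/n\le\epsilon$.

A quantum computer solves the Newton system of an interior point method (IPM)
only approximately. The IF-QIPM expands its directions in bases of the nullspace
and the rowspace of the constraints, so the error affects only the
complementarity equation. The main theorem of \cite{ANTZ} (Theorem~4 there, with
its Corollary~1) says that such steps stay near the central path and reach
$\epsilon$-optimality in $\Ocal(\sqrt n\log(1/\epsilon))$ iterations. This is
the result that we reprove.

\subsection{Literature Review}
The directions in question depend on a nonsingular scaling matrix $P$
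\cite{Zhang} and form the Monteiro--Zhang family. Its members include the
Nesterov--Todd (NT), HKM and AHO directions. For exact steps along one
convenient direction there are textbook proofs, which scale the iterate to a
normal form; see, e.g., \cite{BN}. Monteiro \cite{Monteiro} treated exact steps
for all $P$ at once. Gondzio \cite{Gondzio} showed, for convex quadratic
optimization, that a feasible IPM tolerates a constant relative residual in the
complementarity equation.

The proof in \cite{ANTZ} carries such a residual through Monteiro's analysis. It
uses ten lemmas, three of them quoted without proof, together with three
assumptions on the residual and a continuity argument in the step length. Later
papers extend the method to linear \cite{MFWT}, quadratic \cite{Wu} and
second-order cone optimization \cite{SOCO}, or accelerate it by iterative
refinement \cite{IRSDO,Harkness}. We know of no shorter published proof for
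inexact SDO steps with arbitrary $P$.

\subsection{Contributions of this paper}
Our proof consists of Section~\ref{s:tech}, which has one identity, one lemma
and one proposition, and a check of constants in Section~\ref{s:conv}. It
invokes no outside result.

The identity compares the symmetric and skew-symmetric parts of a matrix. For
zero residual this comparison is Monteiro's \cite[Lemma~3.5]{Monteiro}, and
scaling an iterate to the identity is standard. The simplification comes from
three choices in how we use them.
\begin{itemize}
\item We let the residual enter only through a bound on $\tr(M^2)$, where $M$ is
the error in the linearized complementarity equation. This bound survives any
similarity. The residual therefore never has to be rescaled, and two of the
three assumptions on it disappear.
\item We work in coordinates where $X=I$, whatever $P$ is. The linearized
equation then has a single nonsymmetric term, and that term is small. The
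weighted norms and auxiliary proximity measures of \cite{Monteiro,ANTZ} are not
needed.
\item In these coordinates the new iterates are small perturbations of $I$, so
positive definiteness needs no continuity argument.
\end{itemize}

Read literally, the statement in \cite{ANTZ} is false in two respects. Its
formula for the new duality gap omits the trace of the residual. Also, for
arbitrary $P$, the residual must be small relative to the distance from the
target on the central path; being small relative to the right-hand side of the
Newton system is not enough. These two requirements coincide for the NT and HKM
directions, and the proof in \cite{ANTZ} treats them as the same for all $P$.
Section~\ref{s:counter} gives counterexamples. Neither correction restricts the
parameters or the scaling, or changes the iteration bound.

The running time is a separate matter, which we include so that nothing rests on
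the lemmas of \cite{ANTZ}. We obtain $\Ot(n^{3.5}\kappa^2)$ accesses to quantum
random access memory (QRAM) and $\Ot(n^{4.5})$ classical operations, where
$\kappa$ bounds the condition numbers of the Newton systems. The bound in
\cite[Corollary~2]{ANTZ} has an additional factor $1/\epsilon$ in the first
count. That this factor can be avoided is already known \cite{IRSDO,SOCO}. We do
not revisit the slower, infeasible method of \cite{ANTZ}, whose convergence is
taken there from Zhou and Toh \cite{ZhouToh}.

Sections~\ref{s:pre} and~\ref{s:newton} fix notation and describe the method.
Sections~\ref{s:tech} and~\ref{s:conv} prove convergence. Section~\ref{s:cost}
bounds the running time, using two implementation lemmas from
Appendix~\ref{app}.

\section{Preliminaries}\label{s:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\nF{\cdot}$ for the
Frobenius norm, and $\cond(Q)=\|Q\|\|Q^{-1}\|$. Recall that
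$\nF{UE}\le\nF U\|E\|$. For a real square matrix $M$ and a nonsingular $Q$, put
\[
H(M)=\tfrac12(M+M^\top),\qquad K(M)=\tfrac12(M-M^\top),\qquad
H_Q(M)=H(QMQ^{-1}).
\]
Neither $H$ nor $K$ increases the Frobenius norm. We identify $\Sn$
isometrically with $\R^N$, where $N=n(n+1)/2$. The notation $\Ot$ hides factors
polylogarithmic in the dimension, the condition number, the inverse precision
and the inverse failure probability.

\subsection{Quantum subroutines}\label{s:quantum}
The following results are needed only in Section~\ref{s:cost}. We use the
computational model of \cite{ANTZ}, with a classically written, quantumly read
QRAM. An \emph{access} is a quantum read, and writes count as classical
operations.
\begin{enumerate}
\item[(i)] Let $T\in\R^{N\times N}$ and $h\in\R^N$ be stored in the standard
QRAM data structure, at a cost of $\Ot(N^2)$ classical operations. Then a
block-encoding of $T/\nF T$, and the state with amplitudes $h/\|h\|$, each cost
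$\Ot(1)$ accesses \cite[Lemma~50]{GSLW}.
\item[(ii)] If the encoded matrix has singular values in $[1/\chi,1]$, then
$\Ot(\chi)$ uses of these circuits prepare the normalized solution of $Tu=h$ to
error $\xi$ \cite[Theorem~30, applied to the Hermitian dilation]{CGJ}.
\item[(iii)] With $\Ot(N/\xi)$ controlled uses of a state-preparation circuit
and its inverse, one obtains its amplitude vector to Euclidean error $\xi$, with
high probability \cite[Theorem~23]{ACGN}.
\end{enumerate}
Suppose that $\cond(T)\le\bar\kappa$ and fix a constant $\theta>0$. Taking
$\chi=\sqrt N\bar\kappa$ and $\xi=\theta/(2\bar\kappa)$, we spend
$\Ot(N^{3/2}\bar\kappa^2)$ accesses and obtain a vector $v$ whose multiple
$u=\|T^{-1}h\|\,v$ satisfies
\begin{equation}\label{e:oracle}
\|Tu-h\|\le2\xi\|T\|\|T^{-1}h\|\le\theta\|h\|.
\end{equation}
This combination is standard; see, e.g., \cite{Harkness}.

\section{The Central Path and the Newton Linear System}\label{s:newton}
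For $X,S\succ0$ the eigenvalues $\lambda_i$ of $XS$ are positive, with mean
$\nu=X\bullet S/n$. Let
\[
d(X,S)=\nF{X^{1/2}SX^{1/2}-\nu I}=\Big(\sum_i(\lambda_i-\nu)^2\Big)^{1/2}.
\]
The neighborhood $\NF(\gamma)$ of the central path consists of the feasible
triples with $X,S\succ0$ and $d(X,S)\le\gamma\nu$.

The method has parameters $\gamma,\beta\in(0,1)$ and $\delta\in[0,\sqrt n)$. Set
$\sigma=1-\delta/\sqrt n$ and $\rho=\sqrt{\gamma^2+\delta^2}$. A step aims at
the point of the central path where $XS=\sigma\nu I$. The relative distance to
this target is
\begin{equation}\label{e:r}
r=\frac{\nF{X^{1/2}SX^{1/2}-\sigma\nu I}}{\nu}
 =\sqrt{\frac{d(X,S)^2}{\nu^2}+\delta^2},
\end{equation}
where the equality holds because $\sum_i(\lambda_i-\nu)=0$. Thus $r\le\rho$ on
$\NF(\gamma)$.

Let $Z^{(1)},\dots,Z^{(N-m)}$ be a basis of the orthogonal complement of the
$A^{(i)}$ in $\Sn$. Each $u=(\Delta z,\Delta y)\in\R^N$ defines a
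\emph{direction}
\[
\Delta X=\sum_j\Delta z_jZ^{(j)},\qquad \Delta S=-\sum_i\Delta y_iA^{(i)}.
\]
Every direction preserves the linear constraints and has
$\Delta X\bullet\Delta S=0$. For a nonsingular $P$, the Newton system is
$\Mcal u=R^c$, where
\[
\Mcal u=H_P(\Delta X\,S+X\,\Delta S),\qquad R^c=\sigma\nu I-H_P(XS).
\]
An iteration of the IF-QIPM chooses $P$, finds an approximate solution $u$, and
moves to $(\hX,\hat y,\hS)=(X+\Delta X,\,y+\Delta y,\,S+\Delta S)$. The method
stops once $\nu\le\epsilon$. The \emph{residual} of the direction is
\begin{equation}\label{e:R}
R=\Mcal u-R^c=H_P(XS+\Delta X\,S+X\,\Delta S-\sigma\nu I),
\end{equation}
and the accuracy requirement is
\begin{equation}\label{e:AR}
\nF R\le\beta r\nu.\tag{AR}
\end{equation}

If $PXSP^{-1}$ is symmetric, then $\nF{R^c}=r\nu$, and \eqref{e:AR} is precisely
the assumption $\nF R\le\beta\nF{R^c}$ called (AR1) in \cite{ANTZ}. This is the
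case for the HKM scaling $P=S^{1/2}$, where $PXSP^{-1}=PXP$. It is also the case
for the NT scaling $P=W^{-1/2}$, with $W\succ0$ and $WSW=X$, where
$PXSP^{-1}=(PXP)^2$.

\section{Technical Results}\label{s:tech}
Symmetric and skew-symmetric matrices are orthogonal, so for every real square
$M$ and every nonsingular $Q$,
\begin{equation}\label{e:trace}
\nF{H(M)}^2-\nF{K(M)}^2=\tr(M^2)\le\nF{H_Q(M)}^2.
\end{equation}
The inequality is the equality applied to $QMQ^{-1}$, whose square has the same
trace as $M^2$.

\begin{lemma}\label{l:key}
Let $B,E,U,V\in\Sn$ with $U\bullet V=0$, and let $Q$ be nonsingular. Put
$M=B+U+V+UE$, $w=\nF{U+V}$ and $\eta=\nF{H_Q(M)}$. Then
\[
\nF{H(M)}\le\eta+\|E\|w\qquad\text{and}\qquad(1-2\|E\|)\,w\le\nF B+\eta.
\]
\end{lemma}

\begin{proof}
Since $w^2=\nF U^2+\nF V^2$, we have $\nF{UE}\le\|E\|w$. Now $K(M)=K(UE)$, so
\eqref{e:trace} gives the first inequality. The second follows from the first by
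taking norms in $U+V=H(M)-B-H(UE)$.
\end{proof}

To apply the lemma to a Newton step, define the symmetric matrices
\begin{equation}\label{e:frame}
\begin{aligned}
E&=\nu^{-1}X^{1/2}SX^{1/2}-I, &\qquad B&=E+(1-\sigma)I,\\
U&=X^{-1/2}\Delta X\,X^{-1/2}, & V&=\nu^{-1}X^{1/2}\Delta S\,X^{1/2}.
\end{aligned}
\end{equation}
Then $U\bullet V=0$ and $\|E\|\le d(X,S)/\nu\le r=\nF B$. The argument of $H_P$
in \eqref{e:R} equals $\nu X^{1/2}MX^{-1/2}$, with $M=B+U+V+UE$. Hence, for
$Q=PX^{1/2}$,
\begin{equation}\label{e:RM}
R=\nu H_Q(M),\qquad \Mcal u=\nu H_Q(U+V+UE).
\end{equation}

\begin{proposition}\label{p:step}
Let $X,S\succ0$ and let $P$ be nonsingular. Suppose that $r\le t\le1/6$, that
$\beta\le1/3$, and that a direction has residual $\nF R\le\beta t\nu$. Then
\[
\nF U\le2t,\qquad \hX,\hS\succ0,\qquad d(\hX,\hS)\le(\beta t+4t^2)\,\nu.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{l:key} gives $w\le(1+\beta)t/(1-2t)\le2t$, and then
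$\nF{H(M)}\le\beta t+2t^2$. In particular $\nF U\le2t<1$ and $\|E+V\|\le3t<1$,
so
\[
\hX=X^{1/2}(I+U)X^{1/2}\qquad\text{and}\qquad
\hS=\nu X^{-1/2}(I+E+V)X^{-1/2}
\]
are positive definite. These formulas also show that $\hX\hS/\nu-\sigma I$ is
similar to
\[
(I+U)(I+E+V)-\sigma I=M+UV.
\]
Let $\hat\lambda_i$ be the eigenvalues of $\hX\hS$. Their mean minimizes the sum
of squared deviations, so \eqref{e:trace} yields
\[
d(\hX,\hS)^2\le\sum_i(\hat\lambda_i-\sigma\nu)^2
=\nu^2\tr\big((M+UV)^2\big)\le\nu^2\nF{H(M+UV)}^2.
\]
It remains to add $\nF{UV}\le\nF U\nF V\le w^2/2\le2t^2$ to the bound on
$\nF{H(M)}$.
\end{proof}

\section{Polynomial Convergence of the IF-QIPM}\label{s:conv}
The conditions imposed on the parameters in \cite[Theorem~4]{ANTZ} are
\begin{equation}\label{e:C}
\frac{2\sqrt2\,\gamma}{1-\gamma}\le1,\qquad
\beta\sigma\le\frac{\rho}{\sqrt{1-\gamma}},\qquad
\beta\le1-\frac{\gamma}{\sqrt n}
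-\frac{21.7\,\rho^2}{(2+\sqrt2)\,\sigma\gamma(1-\gamma)}.
\end{equation}
The triple $(\gamma,\delta,\beta)=(\frac1{20},\frac1{20},\frac14)$ suggested
there violates the second condition, so we include it separately.

\begin{theorem}\label{t:main}
Let $(\gamma,\delta,\beta)$ satisfy \eqref{e:C} or equal
$(\frac1{20},\frac1{20},\frac14)$. Let $(X,y,S)\in\NF(\gamma)$ and let $P$ be
any nonsingular matrix. Then the Newton system is nonsingular, and every
direction with $\nF R\le\beta\rho\nu$ satisfies
\begin{itemize}
\item[(a)] $(\hX,\hat y,\hS)\in\NF(\gamma)$;
\item[(b)] $\hX\bullet\hS=(1-\delta/\sqrt n)\,X\bullet S+\tr R$.
\end{itemize}
\end{theorem}

The hypothesis on $R$ follows from \eqref{e:AR}. It also follows from the bound
$\nF R\le\beta\sigma\gamma\nu$ on which the proof in \cite{ANTZ} relies.

\begin{proof}
We first check that
\begin{equation}\label{e:const}
\rho\le\frac17,\qquad\beta\le\frac14,\qquad
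\tau:=\frac{\beta+4\rho}{\sigma-\beta\rho}
\le\min\Big\{\frac\gamma\rho,\frac{27}{29}\Big\}.
\end{equation}
For the special triple, $\rho<0.071$, $\sigma\ge0.95$ and
$\tau<0.6<\gamma/\rho$. Under \eqref{e:C}, the third condition gives
$6\rho^2\le\sigma\gamma(1-\gamma)$. As $\gamma\le\rho$, this implies in turn
$\gamma\le\frac17$, $\rho\le\frac17$ and $\sigma\ge\frac67$. The second
condition now gives $\beta\le(\frac76)^{3/2}\rho\le\frac75\rho\le\frac15$.
Therefore $\tau\le(\frac15+\frac47)/(\frac67-\frac1{35})=\frac{27}{29}$, and
\[
(1+\gamma)\beta\rho+4\rho^2\le(\tfrac85+4)\rho^2\le\sigma\gamma,
\]
which rearranges to $\tau\rho\le\gamma$.

If $\Mcal u=0$, then \eqref{e:RM} and Lemma~\ref{l:key} with $B=0$ give $w=0$.
Hence $U=V=0$ and $u=0$, so the system is nonsingular.

Part (b) is the trace of \eqref{e:R}, since $\Delta X\bullet\Delta S=0$. It
shows that $\hat\nu=\hX\bullet\hS/n$ obeys
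\begin{equation}\label{e:gap}
|\hat\nu-\sigma\nu|\le\nF R/\sqrt n,
\end{equation}
and in particular $\hat\nu\ge(\sigma-\beta\rho)\nu$. For any $t\in[r,\rho]$ with
$\nF R\le\beta t\nu$, Proposition~\ref{p:step} therefore gives $\hX,\hS\succ0$
and
\begin{equation}\label{e:contract}
d(\hX,\hS)\le(\beta+4\rho)\,t\nu\le\tau t\,\hat\nu.
\end{equation}
Taking $t=\rho$ proves (a).
\end{proof}

\begin{corollary}\label{c:iter}
Take parameters as in Theorem~\ref{t:main} with $\delta>0$, and start in
$\NF(\gamma)$. Suppose that every step satisfies \eqref{e:AR}, with a scaling
that may change from step to step. Then all iterates lie in $\NF(\gamma)$, and
\[
\nu_k\le\nu_0\exp\Big(\frac{1-k\delta/4}{\sqrt n}\Big).
\]
For fixed $\delta$, the method thus stops after
$\Ocal(\sqrt n\log(\nu_0/\epsilon))$ iterations. If the residuals have trace
zero, then $\nu_k=(1-\delta/\sqrt n)^k\nu_0$.
\end{corollary}

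\begin{proof}
Only the displayed bound is not immediate from Theorem~\ref{t:main}. By
\eqref{e:r}, and \eqref{e:contract} with $t=r_k$, we have
$r_{k+1}^2\le\tau^2r_k^2+\delta^2$. Since $1-\tau^2>\frac19$, it follows that
$r_k\le\tau^k\rho+3\delta$. Then \eqref{e:const} gives
$\sum_{j<k}\beta r_j\le1+\frac34k\delta$. Now multiply the inequalities
$\nu_{j+1}\le\nu_j\exp((\beta r_j-\delta)/\sqrt n)$, which follow from
\eqref{e:gap}.
\end{proof}

\begin{remark}\label{r:rescale}
For the NT and HKM scalings, the trace term can be removed by choosing the step
length to give the intended gap, as Dalzell et al.\ \cite{Dalzell} do for
second-order cones. Let $u'$ have residual $R'$ with
$\nF{R'}\le\beta'\nF{R^c}$, where $\beta'\rho<\delta$. Since
$\tr R^c=-\delta\sqrt n\,\nu$, the ratio $a=\tr R'/\tr R^c$ has
$|a|\le\beta'\rho/\delta$. The residual of $u=u'/(1+a)$ is
$R=(R'-aR^c)/(1+a)$, so
\[
\tr R=0,\qquad
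\nF R\le\frac{\beta'(\delta+\rho)}{\delta-\beta'\rho}\,\nF{R^c}.
\]
For a small enough constant $\beta'$ this implies \eqref{e:AR}. The equation
$\tr(\Mcal u)=\tr R^c$ recovers $u$ from any nonzero multiple of $u'$.
\end{remark}

\subsection{Why the two corrections are needed}\label{s:counter}
In \cite{ANTZ}, part (b) appears without the term $\tr R$. But $1-\beta$ times
the exact Newton direction has residual $R=-\beta R^c$. This satisfies (AR1),
and $\tr R=\beta\delta\sqrt n\,\nu\ne0$ when $\delta>0$.

For arbitrary $P$, (AR1) does not imply (a). Take any instance with $n=2$ in
which
\[
X=I,\qquad S=\begin{pmatrix}1+\gamma/2&0\\0&1-\gamma/2\end{pmatrix}
\quad\text{are feasible, and let}\quad
P=\begin{pmatrix}1&s\\0&1\end{pmatrix}.
\]
The point lies in $\NF(\gamma)$, with $\nu=1$, and the off-diagonal entries of
$R^c$ equal $\gamma s/2$. Since $\Mcal$ is nonsingular, some direction has
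residual $R=-\sigma I$. It satisfies (AR1) for large $s$. Yet the trace of
\eqref{e:R} gives $\hX\bullet\hS=0$, so $\hX$ and $\hS$ are not both positive
definite.

The other two assumptions of \cite{ANTZ}, (AR2) and (AR3), exclude neither
example. They bound $P^{-\top}RP^{-1}$ and a conjugate of it. Replacing $P$ by a
large multiple makes their left-hand sides as small as we wish, and changes
neither their right-hand sides nor $H_P$.

\section{Complexity}\label{s:cost}
We now fix $(\gamma,\delta,\beta)=(\frac1{20},\frac1{20},\frac14)$ and the NT
scaling, as in \cite{ANTZ}; the argument also applies to the HKM scaling. As in
that paper, the nullspace basis and a starting point in $\NF(\gamma)$ with
$\nu_0=\Ocal(1)$ are given, and $\kappa$ bounds $\cond(\Mcal)$ along the run.
Classical arithmetic is exact, and an eigendecomposition of order $n$ is charged
$\Ocal(n^3)$ operations.

In \cite{ANTZ}, $\Mcal$ is block-encoded through products of factors. The
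normalization of such an encoding is the product of the normalizations, which
can exceed $\nF{\Mcal}$. We avoid this issue by storing an explicit matrix. For
a nonsingular $G$, let
\begin{equation}\label{e:T}
\Tcal u=\nu\,G\,\Delta X\,G^\top+G^{-\top}\Delta S\,G^{-1},\qquad
h=\sigma\nu I-H_G(XS).
\end{equation}
Set $\theta=1/200$, and call $G$ \emph{accurate} for $X$ if the eigenvalues of
$GXG^\top$ lie in $[(1+\theta)^{-1},1+\theta]$. The next two lemmas are proved
in Appendix~\ref{app}.

\begin{lemma}\label{l:surrogate}
Let $(X,y,S)\in\NF(\frac1{20})$ and let $G$ be accurate for $X$. Then
$\cond(\Tcal)\le2\cond(\Mcal)$. Moreover, $\nF{\Tcal u-h}\le\theta\nF h$ implies
$\nF{\Mcal u-R^c}\le0.085\,\nF{R^c}$.
\end{lemma}

\begin{lemma}\label{l:lazy}
Let $X_0,\dots,X_{\bar k}\succ0$ arrive one at a time, with
$\nF{X_k^{-1/2}X_{k+1}X_k^{-1/2}-I}\le\frac12$. With $\Ocal(n^{4.4}+\bar kn^4)$
operations in total, one can maintain a matrix $G_k$ accurate for $X_k$,
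together with all the matrices $G_kZ^{(j)}G_k^\top$ and
$G_k^{-\top}A^{(i)}G_k^{-1}$.
\end{lemma}

\begin{corollary}\label{c:time}
The IF-QIPM can be implemented so that, with probability at least $2/3$, it
returns an $\epsilon$-optimal solution using $\Ot(n^{3.5}\kappa^2)$ QRAM
accesses and $\Ot(n^{4.5})$ classical operations. Its iterates satisfy
$\nu_k=(1-\delta/\sqrt n)^k\nu_0$ exactly.
\end{corollary}

\begin{proof}
Up to the factors $\nu$ and $-1$, the matrices in Lemma~\ref{l:lazy} are the
columns of $\Tcal$. In each iteration, write $\Tcal$ and $h$ to QRAM and run the
solver of Section~\ref{s:quantum} with guesses $\bar\kappa=2,4,8,\dots$. Rescale
each output, if possible, so that $\tr R=0$, and accept the first direction that
satisfies \eqref{e:AR}. The writing and each test take $\Ot(n^4)$ operations.

By Corollary~\ref{c:iter} there are $\bar k=\Ocal(\sqrt n\log(1/\epsilon))$
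iterations, with the stated values of $\nu_k$. The hypothesis of
Lemma~\ref{l:lazy} holds because $\nF U\le2\rho$ by Proposition~\ref{p:step}.

Once $\bar\kappa\ge2\kappa$, a successful call is accepted. This follows from
\eqref{e:oracle}, Lemma~\ref{l:surrogate} and Remark~\ref{r:rescale}, since
\[
\frac{0.085\,(1+\sqrt2)}{1-0.085\sqrt2}<\frac14.
\]
Give each call failure probability $1/(3\bar k)$. With probability at least
$2/3$, every iteration then ends by its first such guess and uses
$\Ot(N^{3/2}\kappa^2)=\Ot(n^3\kappa^2)$ accesses. Summing over the iterations,
and adding the cost in Lemma~\ref{l:lazy}, gives both bounds.
\end{proof}

\section{Conclusion}
For every Monteiro--Zhang scaling, an inexact feasible Newton step obeys the
estimate usual for inexact Newton methods: a distance $t$ from the target
becomes at most $\beta t+4t^2$. The convergence theorem of \cite{ANTZ}, in its
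corrected form, follows by checking constants. The scaling enters the argument
only through the inequality $\tr(M^2)\le\nF R^2/\nu^2$.

\appendix
\section{Storing the Newton System}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:surrogate}]
We use the notation of \eqref{e:frame}, with $w=\nF{U+V}$. Take a polar
decomposition $GX^{1/2}=\Omega Y$, with $\Omega$ orthogonal and $Y\succ0$. Then
\[
\nu^{-1}\Omega^\top(\Tcal u)\Omega=YUY+Y^{-1}VY^{-1},\qquad
\nu^{-1}\Omega^\top h\,\Omega=-H(YBY^{-1}).
\]
The matrix $Y^2$ has the same eigenvalues as $GXG^\top$. In an eigenbasis of
$Y$, each map $F\mapsto Y^{\pm1}FY^{\pm1}$ therefore multiplies the entries of
$F$ by numbers within $\theta$ of $1$. Hence, in Frobenius norm, the first
displayed matrix is within $2\theta w$ of $U+V$, and the second is within
$\theta r$ of $-B$.

For $Q=PX^{1/2}$ we have $QQ^\top=PXP$. By the end of Section~\ref{s:newton},
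its eigenvalues are those of $XS$ (HKM) or their square roots (NT). Thus
$\cond(Q)\le\sqrt{21/19}<1.06$. The preceding paragraph, \eqref{e:RM} and
Lemma~\ref{l:key} with $B=0$ now give, for every $u$,
\[
0.99\,\nu w\le\nF{\Tcal u}\le1.01\,\nu w,\qquad
0.9\,\nu w\le\nF{\Mcal u}\le1.06\cdot1.05\,\nu w.
\]
This proves the bound on $\cond(\Tcal)$.

If $\nF{\Tcal u-h}\le\theta\nF h$, then
\[
\nF{B+U+V}\le\theta(1+\theta)r+\theta r+2\theta w\le\theta(3r+2w).
\]
So $w\le r+\theta(3r+2w)$, which gives $w\le1.03\,r$. Consequently
$\nF M\le\theta(3r+2w)+w/20\le0.08\,r$. By \eqref{e:RM},
$\nF R\le1.06\cdot0.08\,r\nu\le0.085\,\nF{R^c}$.
\end{proof}

The next proof combines the low-rank spectral updates of Jiang et al.\
\cite{Jiang} with a dyadic schedule of the kind used by Lee and Vempala
\cite{LV}. It uses two classical results. First, matrices of order $q$ can be
multiplied in $\Ocal(q^{2.4})$ operations \cite{CW}. Second, for $F,F'\succ0$
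and the natural logarithm,
\begin{equation}\label{e:emi}
\nF{\log F'-\log F}\le\nF{\log(F^{-1/2}F'F^{-1/2})};
\end{equation}
see \cite[Section~6.1]{Bhatia}. The right-hand side depends only on the
eigenvalues of $F^{-1}F'$, so it is unchanged when the same congruence is
applied to $F$ and $F'$.

\begin{proof}[Proof of Lemma~\ref{l:lazy}]
Fix an integer $q$ with $10/\sqrt q\le\log(1+\theta)$, and set
$G_0=X_0^{-1/2}$. For $k\ge1$, let $2^\ell$ be the largest power of two dividing
$k$. Diagonalize $G_{k-1}X_kG_{k-1}^\top$ and select the $\min\{n,5^\ell q\}$
eigenvalues $\lambda$ with the largest $|\log\lambda|$. Let $J$ act as
$\lambda^{-1/2}$ on the selected eigenvectors and as the identity on the others,
and put $G_k=JG_{k-1}$. This update resets the selected eigenvalues to $1$.

\emph{Accuracy.} Let $L_k=\log(G_kX_kG_k^\top)$ and $c=\|L_{k-2^\ell}\|$. The
Frobenius distance from $L\in\Sn$ to the set $\{L'\in\Sn:\|L'\|\le c\}$ is
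\[
f(L)=\Big(\sum_i\max\{|\lambda_i(L)|-c,\,0\}^2\Big)^{1/2},
\]
as one sees by comparing diagonal entries in an eigenbasis of $L$. Follow
$f(\log(GXG^\top))$ from time $k-2^\ell$, when it is zero. Each change of $X$
raises it by at most $1$, by \eqref{e:emi} and the bound $|\log(1+x)|\le2|x|$
for $|x|\le\frac12$. An update of $G$ does not raise it. Just before the update
at time $k$ it is thus at most $2^\ell$. Every eigenvalue that is not selected
then has $|\log\lambda|\le c+2^\ell/\sqrt{5^\ell q}$, so
\[
\|L_k\|\le\|L_{k-2^\ell}\|+q^{-1/2}(2/\sqrt5)^\ell.
\]
Removing the binary digits of $k$ one at a time, and using $L_0=0$, we obtain
$\|L_k\|\le q^{-1/2}\sum_{\ell\ge0}(2/\sqrt5)^\ell<10/\sqrt q$. Hence $G_k$ is
accurate.

\emph{Cost.} Computing the $N$ initial matrices takes $\Ocal(n^{4.4})$
operations. An update multiplies each of them on both sides by $J$ or by
$J^{-1}$. These differ from $I$ by matrices of rank at most
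$p=\min\{n,5^\ell q\}$, known in factored form. Cutting the factors into blocks
of order $p$, each product takes $\Ocal(n^2p^{0.4})$ operations. The whole
update, including the eigendecomposition, therefore costs
$\Ocal(n^45^{0.4\ell})$. Each value of $\ell$ occurs at most $\bar k/2^\ell$
times, and $5^{0.4}<2$, so all updates together cost $\Ocal(\bar kn^4)$.
\end{proof}

\end{document}
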